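# Geometric convergence of extended Galerkin neural networks on polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Ainsworth and Dong for extended Galerkin neural networks (xGNN) shows that a sufficiently wide network reduces the error, but gives no bound on the width. We determine the convergence rate for the Poisson and Stokes problems on simply connected polygons with piecewise analytic Dirichlet data. Let $N$ count all neurons and knowledge-based functions. We prove that (1) the error is $O(e^{-bN})$ for polynomial forcing and $O(e^{-b\sqrt N})$ for analytic forcing, (2) neither rate can be improved, apart from the value of $b$, and (3) real exponents chosen without any knowledge of the corner eigenvalues give $O(e^{-bN/\log N})$ and $O(e^{-b\sqrt N})$, respectively.

## 1. Introduction

A Galerkin neural network [1] builds a basis for a variational problem by repeatedly maximizing the weak residual. In the extended method [2], each basis function is the sum of a feedforward network and of *knowledge-based functions* such as $r^\mu\sin(\mu\theta)$. The main result of [2] (Propositions 2.5 and 2.8, with Corollary 2.6) says that, for every $\varepsilon>0$, some width determined by the smooth part of the error reduces the error by the factor $\varepsilon$. Its proof uses universal approximation, so it does not relate accuracy to size. Moreover, after a fixed number of singular terms has been removed, the smooth part generally has only finite regularity.

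Quantitative results on polygons are available for other approximations with $N$ degrees of freedom. The $hp$ finite element method attains $\exp(-bN^{1/3})$ [21]. Deep ReLU networks attain $\exp(-bN^{1/5})$ [16], and networks with ReLU and ReLU² units attain the $hp$ rate [20]. For the Laplace equation, rational functions give $\exp(-b\sqrt N)$ [9, 26].

The closest result that we know is due to Nakatsukasa and Trefethen [18]. Their reciprocal-log approximations converge geometrically for a holomorphic function with one branch point and a global continuation, and like $\exp(-bN/\log N)$ when there are several branch points [18, Theorems 4.2 and 5.1]. Geometric convergence is also known for scalar problems when the domain is subdivided and local expansions are matched [4, 23]. Global bases containing singular functions have a long history [5, 7, 14], with algebraic estimates for a fixed number of singular terms in [7, 14]. Neural versions appear in [11, 19].

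Our first aim is to make the theorem of [2] quantitative, with optimal rates, for the two problems to which it is applied there. For piecewise analytic boundary data and any number of convex or re-entrant corners, the xGNN iterates satisfy
$$
|||u-u_i|||\le C\exp(-bN_i^{\gamma}),\qquad 
\gamma=\begin{cases}1&\text{for polynomial forcing},\\ 1/2&\text{for analytic forcing},\end{cases}\tag{1.1}
$$
where $N_i$ counts the units used in all steps up to the $i$th. The L-shaped domain and the channel flow in [2, Examples 3.3 and 3.5] both have $\gamma=1$. The key observation is that $O(q)$ singular functions approximate the solution to accuracy $e^{-q}$ on a neighbourhood of the corner *whose size does not depend on $q$*. What remains is exponentially close to a function that is analytic on a fixed neighbourhood of the whole polygon.

Our second aim is to find out how much must be known about the singular exponents. We show that errors in learned exponents enter with a fixed positive power, and that the eigenvalues can be ignored altogether at the cost of at most a logarithm.

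Section 2 contains the convergence theory. Section 3 establishes the properties of the two equations on which it rests and proves that (1.1) is sharp. Section 4 treats unknown exponents, and Section 5 concludes.

## 2. Convergence of extended Galerkin neural networks

### 2.1. The boundary value problems

Let $\Omega\subset\mathbb R^2=\mathbb C$ be a bounded, simply connected Lipschitz polygon with vertices $z_1,\dots,z_M$ and angles $\omega_j\in(0,2\pi)$. Write $z=x_1+\mathrm ix_2$. Let $\zeta_j=r_je^{\mathrm i\theta_j}$ be the rotation of $z-z_j$ for which $\Omega$ is given by $0<\theta_j<\omega_j$ near $z_j$. This branch of $\log\zeta_j$ extends to a neighbourhood of $\overline\Omega\setminus\{z_j\}$. We consider
$$
-\Delta u=f\ \text{ in }\Omega,\qquad u=u_D\ \text{ on }\partial\Omega,\tag{P}
$$
$$
-\Delta\mathbf u+\nabla p=\mathbf f,\quad \operatorname{div}\mathbf u=g\ \text{ in }\Omega,\qquad \mathbf u=\mathbf u_D\ \text{ on }\partial\Omega,\tag{S}
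$$
where $\int_\Omega g=\int_{\partial\Omega}\mathbf u_D\cdot\mathbf n$. In (S) we put $u=(\mathbf u,p)$. In both problems $\mathcal L$ denotes the differential operator.

Throughout, the Dirichlet data are continuous on $\partial\Omega$ and real analytic on each closed edge. The forcing, $f$ or $(\mathbf f,g)$, is real analytic near $\overline\Omega$, and $\gamma$ is as in (1.1). Positive constants $C,c,b$ may depend on the problem, its data and the norms, but never on widths, degrees or the iteration number.

Define
$$
B_j(\mu)=\sin(\pi\mu)\cdot\begin{cases}\sin(\omega_j\mu)&\text{for (P)},\\ \sin^2(\omega_j\mu)-\mu^2\sin^2\omega_j&\text{for (S)}.\end{cases}
$$
Let $\lambda_{j,1},\lambda_{j,2},\dots$ be its zeros in $\operatorname{Re}\mu>0$, ordered by modulus and repeated according to multiplicity. These are the corner eigenvalues together with the positive integers. Since $B_j$ is entire of exponential type, Jensen's formula shows that it has $O(R)$ zeros in $|\mu|\le R$ for $R\ge1$. Since $|\sin s|\ge\sinh|\operatorname{Im}s|$,
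$$
|B_j(\mu)|\to\infty\quad\text{as }|\mu|\to\infty\text{ with }|\operatorname{Re}\mu|\le1+|\operatorname{Im}\mu|.\tag{2.1}
$$
In particular, $\kappa_j=\min_l\operatorname{Re}\lambda_{j,l}$ exists and lies in $(0,1]$. Fix $\beta_j$ and $a_j$ with
$$
0<1-\beta_j<a_j<\kappa_j .
$$
For $s=1,2$ put
$$
\|v\|_{H^s_\beta}^2=\|v\|_{H^{s-1}}^2+\sum_{|\alpha|=s}\Big\|\prod_jr_j^{\beta_j}\,\partial^\alpha v\Big\|_{L^2}^2 .
$$
Let $\mathcal X=H^2_\beta$ for (P) and $\mathcal X=\mathbf H^2_\beta\times H^1_\beta/\mathbb R$ for (S). Let $a_{LS}$ be the weighted least squares form of [2, Section 3]. All we need about it is that it is an inner product whose norm $|||\cdot|||$ is equivalent to that of $\mathcal X$ [2, 10, 12].

### 2.2. The xGNN framework

For (P) and holomorphic $F$, put $\mathcal U[F]=\operatorname{Im}F$. For (S) and a holomorphic pair $F=(\phi,\psi)$, identify the velocity with a complex number and define $\mathcal U[F]=(\mathbf u,p)$ by Goursat's formulas
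$$
\mathbf u=\phi-z\overline{\phi'}-\overline\psi,\qquad p=-4\operatorname{Re}\phi'.\tag{2.2}
$$
Let $\mathcal U_j$ be the same map in the Cartesian frame of $\zeta_j$. The knowledge-based functions are
$$
\mathcal U_j[d\,\zeta_j^\mu],\qquad \operatorname{Re}\mu\ge a_j .
$$
For (P), $d$ and $\mu$ are real, which gives $d\,r_j^\mu\sin(\mu\theta_j)$. For (S), $d\in\mathbb C^2$ and $\mu\in\mathbb C$. This gives the flows of [2, Appendix A] with complex coefficients and stream function exponent $\mu+1$. No cutoff is applied to these functions.

Let $V_m^\Phi$ consist of the sums with at most $m$ exponents per vertex. Let $V^\Phi(\Lambda)$ be the linear space obtained by fixing finite sets of exponents $\Lambda=(\Lambda_1,\dots,\Lambda_M)$. Let $V_n^\sigma$ be the set of networks with one hidden layer of $n$ tanh neurons, with three outputs in the case of (S).

The iteration of [2], started at $u_0=0$, is as follows. Suppose that $e_{i-1}=u-u_{i-1}\ne0$. The basis function $\varphi_i^{NN}$ maximizes the computable weak residual $a_{LS}(e_{i-1},v)$ over
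$$
v\in V^\sigma_{n_i}+V^\Phi_{m_i}+\sum_{l<i}V^\Phi(\Lambda^{(l)}),\qquad |||v|||=1,\tag{2.3}
$$
where $\Lambda^{(l)}$ contains the exponents selected at step $l$. A bound on the parameters ensures that a maximizer exists. Then $u_i$ is the Galerkin approximation from the span of the network parts and the knowledge-based parts of $\varphi_1^{NN},\dots,\varphi_i^{NN}$. The normalized error and the a posteriori estimator are
$$
\varphi_i=e_{i-1}/|||e_{i-1}|||,\qquad \eta_i=a_{LS}(e_{i-1},\varphi_i^{NN}).
$$

### 2.3. Approximation at one corner

We drop the index $j$ when only one vertex is involved.

**Definition 2.1.** A *corner function* is a function $F$ that is holomorphic near $\{0<|\zeta|\le\rho,\ 0\le\arg\zeta\le\omega\}$ for some $\rho>0$ and has the following two properties.

* $|F|+|\zeta F'|\le C|\zeta|^{a_0}$ on this sector, for some $a_0>0$.
* $B\widehat F$ extends to an entire function of exponential type, where
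$$
\widehat F(\mu)=\int_0^\rho F(r)r^{-\mu-1}\,dr,\qquad\operatorname{Re}\mu<a_0 .
$$

**Definition 2.2.** A set of exponents has *order $q$* at $z_j$ if it contains distinct numbers $\mu_1,\dots,\mu_q$ with $|\mu_l-\lambda_{j,l}|\le e^{-q}$.

Sets of order $q$ with $q$ elements exist: move repeated zeros slightly to the right. A set of order $q$ also has every smaller order.

The equations enter the convergence theory only through the next result, which is proved in Section 3.

**Proposition 2.3.** *The following hold for (P) and (S).*

*(a) On a simply connected domain, the solutions of $\mathcal Lv=0$ are the functions $v=\mathcal U[F]$. One can choose $F$ so that, on each compact subset, $|F|\le C\|v\|_{C^1}$ with $C$ independent of $v$.*

*(b) There is an operator $\mathcal T$ on smooth compactly supported data with $\mathcal L\mathcal Th=h$. If $h$ is supported in a fixed disc, then $\|\mathcal Th\|_{C^2}\le C\|h\|_{C^5}$ on that disc.*

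*(c) The solution is $u=w+U$, where $w$ is analytic near $\overline\Omega$ and is a polynomial if the forcing is. The function $U$ satisfies $\mathcal LU=0$ and continues analytically across the open edges. Near $z_j$,*
$$
U=A_j+\mathcal U_j[F_j],
$$
*where $\mathcal LA_j=0$ in a full disc about $z_j$ and the components of $F_j$ are corner functions. For (P), $F_j$ is real on the positive axis.*

Corner expansions may diverge unless their terms are grouped, even for the Laplacian [6]. We therefore work with Mellin contour integrals, as in Kondrat'ev's theory [12], and never estimate individual residues. Let
$$
\mathcal S=\{0<|\zeta|\le\rho_1,\ |\arg\zeta|\le3\pi\}
$$
be a sector on the Riemann surface of the logarithm.

**Lemma 2.4.** *Let $F$ be a corner function at $z_j$, and let $a=a_j$. There is $\rho_1\in(0,1)$ such that $F$ continues analytically to $\mathcal S$ and the following holds. For all large $q$ and every set $\Lambda_j$ of order $q$, some $S\in\operatorname{span}_{\mathbb C}\{\zeta^\mu:\mu\in\Lambda_j\}$ satisfies*
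$$
|F-S|\le Ce^{-cq}|\zeta|^a\quad\text{on }\mathcal S,\tag{2.4}
$$
$$
|S(\zeta)|\le\exp\big(Cq(1+|\log\zeta|)\big)\quad\text{for all }\zeta .\tag{2.5}
$$
*The constants do not depend on $q$ or $\Lambda_j$.*

*Proof. Step 1: an integral representation.* Choose $a_1\in(a,\kappa)$ and $0<a_2<\min\{a_0,a\}$. By (2.1) there is $\vartheta\in(\pi/3,\pi/2)$ such that all $\lambda_l$ lie in
$$
\Sigma=\{|\arg(\mu-a_1)|<\vartheta\}.
$$
Again by (2.1), $|B|$ is bounded below on $\mathcal G=\{\operatorname{Re}\mu\ge a_2\}\setminus\Sigma$. Hence $H=-\widehat F$ is holomorphic on $\mathcal G$, and $|H|\le Ce^{C|\mu|}$ there.

Integration by parts shows that $\mu H$ is bounded on $\operatorname{Re}\mu=a_2$. On $\partial\Sigma$ we have $\operatorname{Re}\mu\ge|\mu|\cos\vartheta$. Thus $\mu\rho_0^\mu H(\mu)$ is bounded on $\partial\mathcal G$ if $\rho_0<\rho$ is small. The upper and lower halves of $\mathcal G$ each lie in a quadrant, so the Phragmén–Lindelöf principle bounds this function on all of $\mathcal G$.

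For $0<r<\rho_0$, apply Mellin inversion on $\operatorname{Re}\mu=a_2$ and move the contour across $\mathcal G$. The horizontal segments at heights $\pm T$ contribute at most $CT^{-1}\int_{a_2}^\infty(r/\rho_0)^x\,dx$, which tends to zero. With $\partial\Sigma$ positively oriented, we obtain
$$
F(\zeta)=\frac1{2\pi\mathrm i}\int_{\partial\Sigma}\zeta^\mu H(\mu)\,d\mu\tag{2.6}
$$
for $\zeta=r$. For $\mu\in\overline\Sigma$ and $\zeta\in\mathcal S$,
$$
|\zeta^\mu|\le|\zeta|^{a_1}\exp\big(|\mu-a_1|(\cos\vartheta\,\log\rho_1+3\pi)\big).\tag{2.7}
$$
So (2.6) continues $F$ to $\mathcal S$ when $\rho_1$ is small.

*Step 2: truncation.* We use Cartan's minimum modulus theorem [13, Chapter I, Theorem 11]. If $G$ is entire, $G(0)=1$ and $0<\eta<1$, then
$$
\log|G(s)|\ge-C_\eta\log\max_{|t|\le2eR}|G(t)|
$$
for $|s|\le R$, outside discs whose radii sum to at most $4\eta R$. Apply this to $B(a_1+s)/B(a_1)$ with $\eta=1/20$. It follows that each interval $[R_0,2R_0]$ with $R_0\ge1$ contains an $R$ for which $|B|\ge e^{-CR}$ on $|\mu-a_1|=R$.

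Take $R_0=\epsilon q$, with $\epsilon>0$ to be chosen. Let $\Gamma$ be the boundary of $\Sigma\cap\{|\mu-a_1|<R\}$. Then $|B|\ge e^{-CR}$ on $\Gamma$, and $|B'|\le e^{CR}$ within distance 1 of $\Gamma$. There is therefore $C_0\ge1$, independent of $\epsilon$ and $q$, such that
$$
\max_\Gamma|H|\le e^{C_0R},\qquad \operatorname{dist}(\Gamma,\{\lambda_l\})\ge e^{-C_0R},\qquad \#\{l:|\lambda_l|\le R+1\}\le C_0R,\tag{2.8}
$$
and $|H|\le C_0e^{C_0|\mu-a_1|}$ on $\partial\Sigma$.

Fix $\rho_1$ so that $\cos\vartheta\,\log\rho_1+3\pi\le-C_0-2$. Using (2.7) on the circular arc and on the two remaining rays gives
$$
|F-S_0|\le Ce^{-R}|\zeta|^{a_1}\ \text{ on }\mathcal S,\qquad\text{where } S_0(\zeta)=\frac1{2\pi\mathrm i}\int_\Gamma\zeta^\mu H(\mu)\,d\mu .\tag{2.9}
$$

*Step 3: moving the poles.* Let $\epsilon=1/(8C_0)$, so that $C_0R\le q/4$. By (2.8), the zeros inside $\Gamma$ are among $\lambda_1,\dots,\lambda_q$, and the corresponding $\mu_l$ also lie inside $\Gamma$. Put
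$$
Q(\mu)=\prod_{\lambda_l\text{ inside }\Gamma}\frac{\mu-\lambda_l}{\mu-\mu_l},\qquad S(\zeta)=\frac1{2\pi\mathrm i}\int_\Gamma\zeta^\mu H(\mu)Q(\mu)\,d\mu .
$$
Inside $\Gamma$, the only singularities of $HQ$ are at most simple poles at the $\mu_l$. Hence $S$ lies in the required span.

On $\Gamma$, each factor of $Q$ differs from 1 by at most $2e^{C_0R-q}$. Thus $|H||Q-1|\le Cqe^{-q/2}$ there. Together with (2.7) and (2.9), this proves (2.4). Estimate (2.5) follows from $|\zeta^\mu|\le e^{|\mu||\log\zeta|}$ and (2.8). ∎

If $F$ is real on the positive axis and the exponents are real, we may replace $S$ by $\frac12\big(S(\zeta)+\overline{S(\bar\zeta)}\big)$, which has real coefficients.

### 2.4. Extended architectures with optimal rates

For $1\le J\le q$, let $\mathcal N_{q,J}$ be the linear space of networks whose hidden layer consists of the $J(2q+1)$ neurons
$$
\tanh\Big(\tfrac12\log2+2q^{-3q}\sqrt\nu\,\big(x_1\cos\tfrac{2\pi l}{2q+1}+x_2\sin\tfrac{2\pi l}{2q+1}\big)\Big),\qquad1\le\nu\le J,\quad0\le l\le2q .
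$$
The following lemma is proved in Appendix A.

**Lemma 2.5.** *If $P$ is a real polynomial of degree at most $q$ with $\Delta^JP=0$, then some $v\in\mathcal N_{q,J}$ satisfies $\|P-v\|_{C^2(\overline\Omega)}\le(C/q)^q\|P\|_{C(\overline\Omega)}$.*

For polynomial forcing, fix $J\ge2$ with $\Delta^Jw=0$. Otherwise let $J=q$. In either case $\mathcal N_{q,J}$ has width $O(q^{1/\gamma})$.

**Proposition 2.6.** *If $q\ge J$ and each $\Lambda_j$ has order $q$ at $z_j$, then some $v\in\mathcal N_{q,J}+V^\Phi(\Lambda)$ satisfies*
$$
\|u-v\|_{\mathcal X}\le Ce^{-bq}.
$$

*Proof.* We may assume that $q$ is large. Let $k=\lfloor\epsilon_1q\rfloor$, where $\epsilon_1\in(0,1)$ will be fixed in Step 3. Until then, no constant depends on $\epsilon_1$.

*Step 1: the knowledge-based part.* Apply Lemma 2.4 with order $k$ to the components of $F_j$, obtaining $S_j$. Put
$$
s_j=\mathcal U_j[S_j]\in V^\Phi(\Lambda),\qquad E_j=\mathcal U_j[F_j-S_j].
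$$
Then $U=A_j+s_j+E_j$ near $z_j$. Choose $\rho_2>0$ so that the discs $\{r_j<4\rho_2\}$ are disjoint, meet $\Omega$ in sectors on which this identity holds, and lie in the domains of the $A_j$. Require also $8\rho_2\le\rho_1$ at every vertex.

By (2.4) and Cauchy's estimates, for $r_j\le4\rho_2$ and $|\theta_j|\le5\pi/2$,
$$
|\partial^\alpha E_j|\le C_\alpha e^{-ck}r_j^{a_j-|\alpha|},\tag{2.10}
$$
with one further factor $r_j^{-1}$ for the pressure. Let $\chi_j$ be a smooth cutoff equal to 1 for $r_j\le2\rho_2$ and to 0 for $r_j\ge3\rho_2$. Since $a_j>1-\beta_j>0$, integration of (2.10) gives
$$
\|\chi_jE_j\|_{\mathcal X}\le Ce^{-ck}.\tag{2.11}
$$

*Step 2: continuation past the corners.* We cut off and then correct, as in the classical solution of Cousin's problem. Let $\Omega_t$ be the open $t$-neighbourhood of $\overline\Omega$. Fix $t>0$, independently of $k$, so small that:

* the sets $\Omega_{t'}$ with $0<t'\le4t$ are Jordan domains;
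* $U$ continues analytically to a neighbourhood of $\overline{\Omega_{4t}}\cap\{\min_jr_j\ge\rho_2\}$;
* $\log\zeta_j$ continues to a neighbourhood of $\overline{\Omega_{4t}}\cap\{r_j\ge\rho_2\}$;
* on $\Omega_{4t}\cap\{\rho_2\le r_j\le3\rho_2\}$ we have $|\theta_j|\le5\pi/2$ and $U=A_j+\mathcal U_j[F_j]$.

This is possible by compactness and the identity theorem. Define
$$
W=U-\sum_js_j-\sum_j\chi_jE_j .
$$
Where $r_j\le2\rho_2$, this equals $A_j-\sum_{l\ne j}s_l$, which is analytic at $z_j$. That formula extends $W$ to a smooth function on all of $\Omega_{4t}$. By (2.5) and (2.10), $\|W\|_{C^1(\Omega_{4t})}\le e^{Ck}$.

Furthermore, $\mathcal LW=-\mathcal L(\chi_jE_j)$ where $2\rho_2\le r_j\le3\rho_2$, and $\mathcal LW=0$ elsewhere. Hence $\|\mathcal LW\|_{C^5(\Omega_{4t})}\le Ce^{-ck}$. Take $\chi\in C_c^\infty(\Omega_{4t})$ with $\chi=1$ on $\Omega_{3t}$, and put $Z=\mathcal T(\chi\mathcal LW)$. Then
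$$
\|Z\|_{C^2(\Omega_{4t})}\le Ce^{-ck},\qquad \mathcal L(W-Z)=0\ \text{ in }\Omega_{3t}.\tag{2.12}
$$
By Proposition 2.3(a), $W-Z=\mathcal U[G]$ with $G$ holomorphic and $|G|\le e^{Ck}$ on $\Omega_{2t}$.

*Step 3: the network part.* The compact set $\overline{\Omega_t}$ has connected complement. By the Bernstein–Walsh theorem [24, Chapter IV], there is a complex polynomial $G_q$ (a pair, for (S)) of degree at most $q$ with
$$
\max_{\overline{\Omega_t}}|G-G_q|\le Ce^{-cq}\sup_{\Omega_{2t}}|G|\le Ce^{Ck-cq}.
$$
The constants in the first inequality depend only on the two sets. Now fix $\epsilon_1$ so small that the right-hand side decays geometrically in $q$. By Cauchy's estimates, so does $\|\mathcal U[G-G_q]\|_{C^2(\overline\Omega)}$.

If $w$ is a polynomial, put $w_q=w$. Otherwise we use the fact that a function holomorphic near a polynomially convex compact subset of $\mathbb C^2$ is approximated on it by polynomials at a geometric rate [22]. Every compact subset of $\mathbb R^2$ is polynomially convex, and so has arbitrarily small polynomially convex neighbourhoods. With Cauchy's estimates, this gives a real polynomial $w_q$ of degree at most $q$ with $\|w-w_q\|_{C^2(\overline\Omega)}\le Ce^{-cq}$.

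Let $P=\mathcal U[G_q]+w_q$. On $\Omega$,
$$
u-\sum_js_j-P=\sum_j\chi_jE_j+Z+\mathcal U[G-G_q]+(w-w_q).
$$
By (2.11), (2.12) and the last two estimates, the right-hand side has $\mathcal X$-norm at most $Ce^{-bq}$.

The components of $P$ have degree at most $q$ and are bounded by $e^{Cq}$ on $\Omega$. Since $\mathcal U[G_q]$ is biharmonic, the choice of $J$ gives $\Delta^JP=0$. Lemma 2.5 therefore replaces $P$ by an element of $\mathcal N_{q,J}$, with a further error of at most $(C/q)^q$. ∎

We come to the main result.

**Theorem 2.7.** *There are $C,b>0$ with the following property. Let $n,m\ge1$, suppose that*
$$
n_i\ge n_1+\dots+n_{i-1}+n,\qquad m_i\ge m,
$$
*and put $\mathcal E=C\exp(-b\min\{n^\gamma,m\})$. If the parameter bound at step $i$ is sufficiently large, then*
$$
|||u-u_i|||\le\mathcal E,\qquad |||\varphi_i-\varphi_i^{NN}|||\le\frac{\sqrt2\,\mathcal E}{|||e_{i-1}|||},\qquad \eta_i\le|||e_{i-1}|||\le\sqrt{\eta_i^2+\mathcal E^2}.
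$$

*Proof.* Choose the largest $q\le m$ for which $\mathcal N_{q,J}$ is defined and has width at most $n$. Choose sets $\Lambda_j$ of order $q$ with $q$ elements. Proposition 2.6 gives $v\in V_n^\sigma+V_m^\Phi$ with $|||u-v|||\le\mathcal E$. If there is no such $q$, then $\min\{n,m\}$ is bounded, and we take $v=0$ and enlarge $C$.

Write $e=e_{i-1}$ and $y=v-u_{i-1}$. Clearly $0\le\eta_i\le|||e|||$. Suppose that $y\ne0$. The network part of $u_{i-1}$ has width at most $n_1+\dots+n_{i-1}$. Hence $\pm y/|||y|||$ are admissible in (2.3) once the parameter bound is large enough. Therefore
$$
|||e|||^2-\eta_i^2\le|||e|||^2-\frac{a_{LS}(e,y)^2}{|||y|||^2}=\min_{s\in\mathbb R}|||e-sy|||^2\le\mathcal E^2 .
$$
If $y=0$, then $|||e|||\le\mathcal E$ and the same bound holds. This proves the third assertion.

The Galerkin space contains $u_{i-1}+\eta_i\varphi_i^{NN}$, so $|||e_i|||^2\le|||e|||^2-\eta_i^2\le\mathcal E^2$. Finally,
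$$
|||\varphi_i-\varphi_i^{NN}|||^2=2\Big(1-\frac{\eta_i}{|||e|||}\Big)\le2\Big(1-\frac{\eta_i^2}{|||e|||^2}\Big)\le\frac{2\mathcal E^2}{|||e|||^2}.\qquad∎
$$

In particular, the conclusion $|||\varphi_i-\varphi_i^{NN}|||\le\varepsilon$ of [2] holds as soon as $\min\{n^\gamma,m\}\ge C\log\big(2+(\varepsilon|||e_{i-1}|||)^{-1}\big)$. The widths can also be prescribed in advance.

**Corollary 2.8.** *Let $n_i=3^i$, $m_i=\lceil n_i^\gamma\rceil$ and $N_i=\sum_{l\le i}(n_l+Mm_l)$. With parameter bounds as in Theorem 2.7, estimate (1.1) holds for all $i$.*

*Proof.* We may take $n=(3^i+3)/2$ and $m=m_i$, while $N_i\le C3^i$. ∎

**Remark 2.9.** Global maximization is not needed. The function $y$ lies in a known linear space, spanned by the earlier units, $\mathcal N_{q,J}$ and $V^\Phi(\Lambda)$. A single linear solve maximizes the residual over the unit sphere of that space. The theorem holds for this maximizer, and after any further training that does not decrease the objective.

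If the earlier neurons are retained in (2.3), as the earlier exponents are, then the same proof gives $n=n_i$ for every sequence of widths.

## 3. Applications

We now prove Proposition 2.3. In both problems, $\mathcal T$ will be built from fundamental solutions of $\Delta$ and $\Delta^2$. By elliptic regularity, $\mathcal Th$ is analytic wherever $h$ is. We obtain $w$ by applying $\mathcal T$ to the forcing, cut off outside a neighbourhood of $\overline\Omega$. For polynomial forcing we take a polynomial particular solution instead. Then $U=u-w$ solves the homogeneous equation with continuous, piecewise analytic Dirichlet data.

Fix a vertex and a small radius $\rho$. For functions of $\mu$, write $h_1\equiv h_2$ if $\sin(\pi\mu)(h_1-h_2)$ extends to an entire function of exponential type. This relation is preserved by multiplication by such entire functions, and by the operation $h^*(\mu)=\overline{h(\bar\mu)}$. The transform of $\overline F$ is $\widehat F^*$.

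Suppose that $F$ is holomorphic on the sector in Definition 2.1 and has the first property listed there. Then, for $0\le\theta\le\omega$,
$$
\int_0^\rho F(re^{\mathrm i\theta})r^{-\mu-1}dr\equiv e^{\mathrm i\mu\theta}\widehat F,\qquad \int_0^\rho(\zeta F')(re^{\mathrm i\theta})\,r^{-\mu-1}dr\equiv\mu e^{\mathrm i\mu\theta}\widehat F.\tag{3.1}
$$
The first relation is Cauchy's theorem for $F(\zeta)\zeta^{-\mu-1}$, because the integral over an arc of $|\zeta|=\rho$ is entire of exponential type. The second follows by integration by parts.

If $h(r)=\sum_{k\ge1}h_kr^k$ has radius of convergence greater than $\rho$, then
$$
\widehat h(\mu)=\rho^{-\mu}\sum_{k\ge1}\frac{h_k\rho^k}{k-\mu}\equiv0,\tag{3.2}
$$
since $|\sin(\pi\mu)/(k-\mu)|\le\pi e^{\pi|\mu|}$.

### 3.1. Poisson equation

#### 3.1.1. Regularity and potentials

For part (a), take a suitable primitive of $2\mathrm i\,\partial_zv$. For part (b), convolve with $-(2\pi)^{-1}\log|z|$. Polynomial particular solutions exist because $\Delta$ maps the polynomials onto themselves.

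By [3], $U$ is analytic on $\overline\Omega$ away from the vertices, and $r^{\beta+|\alpha|-2}\partial^\alpha U\in L^2$ near each vertex for all $|\alpha|\ge2$. Sobolev's inequality on dyadic annuli, followed by radial integration, gives
$$
|\partial^\alpha U|\le Cr^{a_0-|\alpha|},\qquad|\alpha|=1,2,\qquad a_0=1-\beta\in(0,1).\tag{3.3}
$$

#### 3.1.2. Knowledge-based functions

Let $\sum_{k\ge0}h_kr^k$ be the trace of $U$ on $\theta=0$, and put $A=\operatorname{Re}\sum_kh_k\zeta^k$. By (3.3), $U-A=\operatorname{Im}F$ with $|F|+|\zeta F'|\le C|\zeta|^{a_0}$. The function $F$ is real on $\theta=0$, so $\widehat F^*=\widehat F$.

On $\theta=\omega$, the function $\operatorname{Im}F$ is a convergent power series in $r$ without constant term. By (3.1) and (3.2),
$$
0\equiv\frac{e^{\mathrm i\mu\omega}\widehat F-e^{-\mathrm i\mu\omega}\widehat F^*}{2\mathrm i}=\sin(\omega\mu)\widehat F .
$$
Thus $F$ is a corner function. This proves Proposition 2.3 for (P). ∎

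**Example 3.1.** On the L-shaped domain with $f=1$ and $u_D=0$, take $w=-|z|^2/4$ and $J=2$. The error is $O(e^{-bq})$ with $4q+2$ neurons and $q$ functions $r^\mu\sin(\mu\theta)$ at each of the six vertices. Unlike in [2], the convex corners are enriched too. At those corners $\mu=2$ is a double zero of $B$, which corresponds to a term containing $r^2\log r$.

### 3.2. Stokes flow

#### 3.2.1. Regularity and potentials

For the fields (2.2),
$$
\operatorname{div}\mathbf u=2\operatorname{Re}\partial_z\mathbf u=0,\qquad \Delta\mathbf u=-4\overline{\phi''}=2\partial_{\bar z}p,
$$
so they solve the homogeneous equations. Conversely, these equations imply that $-p+\mathrm i\operatorname{curl}\mathbf u$ is holomorphic. Choose $\phi$ with
$$
4\phi'=-p+\mathrm i\operatorname{curl}\mathbf u .\tag{3.4}
$$
Then $\partial_z(\phi-z\overline{\phi'}-\mathbf u)=0$, so (2.2) defines a holomorphic $\psi$. This proves (a).

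For (b), solve $\Delta^2\mathbf v=\mathbf f$ and $\Delta s=g$ by convolution, and set
$$
\mathcal T(\mathbf f,g)=\big(-\Delta\mathbf v+\nabla\operatorname{div}\mathbf v+\nabla s,\ \ \Delta\operatorname{div}\mathbf v+g\big).
$$
Substitution shows that $\mathcal L\mathcal T$ is the identity. The bound follows by placing all derivatives on the data. For polynomial forcing, use the same formula with polynomial $\mathbf v$ and $s$.

Now write $U=(\mathbf u,p)$. By [10], $U$ is analytic on $\overline\Omega$ away from the vertices. The velocity has the weighted regularity stated in Section 3.1.1, and $r^{\beta+|\alpha|-1}\partial^\alpha p\in L^2$ for $|\alpha|\ge1$. As before, $\mathbf u$ satisfies (3.3), and $|\partial^\alpha p|\le Cr^{a_0-1-|\alpha|}$ for $|\alpha|\le1$.

#### 3.2.2. Knowledge-based functions

Work in the frame of $\zeta$, and let $A=(\mathbf u(0),0)$. Normalize $\phi$ in (3.4) by $\phi(0)=0$, and define $\psi$ by
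$$
\mathbf u-\mathbf u(0)=\phi-\zeta\overline{\phi'}-\overline\psi .
$$
The bounds above show that $\phi$, $\zeta\phi'$, $\zeta^2\phi''$, $\psi$ and $\zeta\psi'$ are all $O(r^{a_0})$.

On the ray of angle $\theta$ we have $\zeta\overline{\phi'}=e^{2\mathrm i\theta}\,\overline{\zeta\phi'}$. Transform the boundary condition using (3.1) and (3.2), and multiply by $e^{\mathrm i\mu\theta}$. This gives
$$
e^{2\mathrm i\mu\theta}\widehat\phi-\mu e^{2\mathrm i\theta}\widehat\phi^*-\widehat\psi^*\equiv0,\qquad\theta=0,\ \omega .\tag{3.5}
$$
Subtracting the two relations, and then applying $*$, we find
$$
(e^{2\mathrm i\mu\omega}-1)\widehat\phi\equiv\mu(e^{2\mathrm i\omega}-1)\widehat\phi^*,\qquad(e^{-2\mathrm i\mu\omega}-1)\widehat\phi^*\equiv\mu(e^{-2\mathrm i\omega}-1)\widehat\phi .
$$
Eliminating $\widehat\phi^*$ yields
$$
\big(\sin^2(\omega\mu)-\mu^2\sin^2\omega\big)\widehat\phi\equiv0 .
$$
The same holds for $\widehat\psi$, since (3.5) with $\theta=0$ gives $\widehat\psi\equiv\widehat\phi^*-\mu\widehat\phi$. Hence $\phi$ and $\psi$ are corner functions, and the proof of Proposition 2.3 is complete. ∎

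**Example 3.2.** The channel with a triangular cavity in [2, Example 3.5] has zero forcing and continuous, piecewise polynomial boundary data. Velocity and pressure are therefore approximated to within $O(e^{-bq})$ by $4q+2$ neurons and $q$ exponents per vertex. The estimate covers both the re-entrant corners and the corner with Moffatt eddies.

### 3.3. Sharpness of the rates

The following lower bound allows unrestricted network weights and an arbitrary further linear enrichment. The use of Warren's theorem for such bounds follows Maiorov and Meir [15].

Fix an integer $s\ge1$ and subspaces $Y_N\subset\mathcal X$ with $\dim Y_N\le N$. Let $\mathcal Z_N$ consist of the elements of $V^\sigma_N+V^\Phi_N+Y_N$ whose $V_N^\Phi$ part has exponents $|\mu|\le N^s$ and coefficients $|d|\le\exp(N^s)$.

**Theorem 3.3.** *For either problem and either value of $\gamma$, there are $b'>0$ and data in the corresponding class such that*
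$$
\inf_{v\in\mathcal Z_N}\|u-v\|_{\mathcal X}\ge\exp(-b'N^\gamma)\quad\text{for infinitely many }N .
$$

*Proof.* Fix a polydisc in $\mathbb C^2$ that is centred at 0 and contains $\overline\Omega$. Let $\mathcal H_{1/2}$ be the Banach space of bounded holomorphic functions on it that are real at real points. Let $\mathcal H_1$ be the closed subspace of harmonic functions.

Each $h\in\mathcal H_\gamma$ solves (P) with data in the required class. It is also the first component of such a solution of (S). Indeed, take $(h,0,0)$ if $\gamma=1/2$, and $(h,-\tilde h,0)$ if $\gamma=1$, where $\tilde h$ is a harmonic conjugate of $h$.

We consider only first components, on a closed square $\square\subset\Omega$ with sides parallel to the axes. There the $\mathcal X$-norm controls the maximum norm. By Baire's theorem, it suffices to find $b'$ for which none of the closed sets
$$
\big\{h\in\mathcal H_\gamma:\ \operatorname{dist}_{C(\square)}(h,\mathcal Z_N)\le e^{-b'N^\gamma}\text{ for all }N\ge N_0\big\}
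$$
has an interior point. Suppose that one of them contains a closed ball of radius $\varrho$. Then, for $N\ge N_0$, every $h$ with $\|h\|\le\varrho$ lies within $3e^{-b'N^\gamma}$ of an element of $\mathcal Z_N-\mathcal Z_N$.

This difference set has $\ell\le CN$ real parameters. Choose a perfect square $D$ with $2\ell\le D\le CN$. Place $D$ equally spaced points along a horizontal side of $\square$ if $\gamma=1$, and on a uniform $\sqrt D\times\sqrt D$ grid covering $\square$ if $\gamma=1/2$.

The Lagrange basis polynomials for $k$ equally spaced nodes on a fixed segment are bounded by $C^k$ on any fixed disc. Hence every $y\in\mathbb R^D$ is the vector of grid values of some $h\in\mathcal H_\gamma$ with
$$
\|h\|\le e^{C_1N^\gamma}\|y\|_\infty .
$$
For $\gamma=1$ we use the real part of the interpolant in $z$, and for $\gamma=1/2$ the tensor product interpolant. The constant $C_1$ does not depend on $b'$, and we take $b'=C_1+1$.

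At the grid point with indices $(k_1,k_2)$, a neuron has the value
$$
\frac{X_0X_1^{k_1}X_2^{k_2}-1}{X_0X_1^{k_1}X_2^{k_2}+1},
$$
where $X_0,X_1,X_2>0$ are new parameters. In the knowledge-based functions, truncate the Taylor series of $\zeta^\mu$ in $\mu$ at degree $N^{s+2}$. For large $N$, this changes the grid values by at most $e^{-N^2}$. The resulting values $R_1,\dots,R_D$ are rational functions of $\ell$ variables, of degree at most $N^{C}$, whose denominators are positive on the parameter set.

Let $K=N^{C_2}$, with $C_2$ a large integer, and let $\tau=\varrho e^{-C_1N^\gamma}/K$. For large $N$, every $y\in\tau\{1,\dots,K\}^D$ is at maximum-norm distance less than $\tau/2$ from a value of $(R_1,\dots,R_D)$. The numerators of the $DK$ functions $R_k-\tau(l+\frac12)$, $1\le l\le K$, therefore take at least $K^D$ strict sign patterns.

Warren's theorem [25] states that $T\ge\ell$ real polynomials of degree at most $g$ in $\ell$ variables take at most $(4egT/\ell)^\ell$ strict sign patterns. Thus $K^{2\ell}\le(4eN^CDK/\ell)^\ell$, which is false when $C_2$ and $N$ are large. ∎

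## 4. Knowledge-based functions with unknown exponents

Suppose first that, at each vertex, $m$ distinct learned exponents approximate $\lambda_{j,1},\dots,\lambda_{j,m}$ to within $\tau<1$. They form a set of order $\lfloor\min\{m,\log(1/\tau)\}\rfloor$. With these exponents and $n$ neurons, Proposition 2.6 gives the approximation error
$$
C\big(e^{-b\min\{n^\gamma,m\}}+\tau^b\big).
$$

One can also avoid learning the exponents. Approximation of a range of powers by a fixed set of powers is studied on an interval in [27]. Our proof uses the Blaschke products of Müntz approximation together with Hermite's integral formula, which is also the main tool in [9, 18].

**Proposition 4.1.** *Lemma 2.4 and Proposition 2.6 remain true if "order $q$" is replaced by the following condition: $\Lambda_j$ contains $q$ distinct real numbers in each interval $[2^\nu,2^{\nu+1})$, for integers $0\le\nu\le\log_2q$.*

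*Proof.* The condition for $q$ implies the condition for each smaller integer. It therefore suffices to replace Step 3 in the proof of Lemma 2.4. We keep the notation of Steps 1 and 2, with $\epsilon\le1/4$.

Let $\mu_l$ enumerate exactly $q$ exponents from each interval. Put $t_l=\mu_l-a$ and
$$
\Pi(s)=\prod_l\frac{t-t_l}{t+t_l},\qquad t=s-a .
$$
The exponents in the $\nu$th interval satisfy $(1-a)2^\nu\le t_l\le2^{\nu+1}$. We need three estimates for $\Pi$.

First, let $s\in\Gamma$. Then $a_1-a\le|t|\le q$ and $|\arg t|\le\vartheta$. We have
$$
\Big|\frac{t-t_l}{t+t_l}\Big|^2=1-\frac{4t_l\operatorname{Re}t}{|t+t_l|^2}\le1,
$$
and at least $q$ of the $t_l$ are comparable with $|t|$. Hence $|\Pi|\le e^{-c_1q}$ on $\Gamma$, with $c_1>0$ independent of $\epsilon$.

Second, let $|\arg t|=\vartheta'\in(\vartheta,\pi/2)$. Since $\vartheta'>\pi/3$, we have $|t-t_l|^2\ge\frac12(|t|^2+t_l^2)$. Summing over the dyadic intervals gives
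$$
\log\frac1{|\Pi(s)|}\le4\cos\vartheta'\sum_l\frac{t_l|t|}{t_l^2+|t|^2}\le Cq\cos\vartheta' .
$$
Fix $\vartheta'$ so close to $\pi/2$ that this is at most $c_1q/2$.

Third, let $|t|\ge4q$. Since $t_l\le2q$ and $\sum_lt_l\le4q^2$, we have $\log(1/|\Pi(s)|)\le3\sum_lt_l/|t|\le3q$.

Let $\Gamma_T$ be the boundary of $\{|\arg(s-a)|<\vartheta',\ |s-a|<T\}$, where $T\ge4q$. For $\mu\in\Gamma$, the residue theorem gives
$$
I(\zeta,\mu):=\sum_l\frac{\Pi(\mu)\,\zeta^{\mu_l}}{\Pi'(\mu_l)(\mu-\mu_l)}=\zeta^\mu-\frac{\Pi(\mu)}{2\pi\mathrm i}\int_{\Gamma_T}\frac{\zeta^s\,ds}{\Pi(s)(s-\mu)} .\tag{4.1}
$$
The singularities at $\mu=\mu_l$ are removable, and $|s-\mu|\ge c$ in the integral. Define
$$
S(\zeta)=\frac1{2\pi\mathrm i}\int_\Gamma I(\zeta,\mu)H(\mu)\,d\mu\ \in\ \operatorname{span}_{\mathbb C}\{\zeta^{\mu_l}\}.
$$
Taking $T=4q$ in (4.1) proves (2.5).

As in (2.7), we may reduce $\rho_1$ so that $|\zeta^s|\le|\zeta|^ae^{-|s-a|}$ for $\zeta\in\mathcal S$ and $|\arg(s-a)|\le\vartheta'$. Letting $T\to\infty$ in (4.1) gives $|\zeta^\mu-I(\zeta,\mu)|\le Ce^{-c_1q/2}|\zeta|^a$. By (2.8),
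$$
|S-S_0|\le CR\,e^{C_0R-c_1q/2}|\zeta|^a\quad\text{on }\mathcal S.
$$
Choose $\epsilon\le c_1/(8C_0)$. Then (2.4) follows from (2.9). ∎

This construction uses at most $q(1+\log_2q)$ exponents per vertex. The same real exponents serve for every angle and for both equations, even when the eigenvalues are complex. With $N$ units in total, the error is $O(\exp(-bN/\log N))$ for polynomial forcing. For analytic forcing, it is the optimal $O(\exp(-b\sqrt N))$.

## 5. Conclusions

For the Poisson and Stokes problems on simply connected polygons with piecewise analytic boundary data, we have obtained the following.

* The unspecified widths in [2] are replaced by quantitative bounds. The xGNN iteration converges geometrically in the total number of units for polynomial forcing, and root-exponentially for analytic forcing.
* Both rates are optimal in the sense of Theorem 3.3, and both are attained with explicit hidden parameters.
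* Multiple eigenvalues and resonant angles require no additional types of function. Ignoring the eigenvalues costs at most a logarithm.

These results assume exact integration and exact arithmetic. Our bound on the output weights in Lemma 2.5 is $\exp(Cq^2\log q)$, so they do not assert stability in floating point. We also do not know whether the logarithm in Section 4 is necessary.

## Appendix A. Proof of Lemma 2.5

Recovering polynomials from neurons with small weights is a classical device [17]. The use of equally spaced directions is modelled on the low-frequency limit of plane waves [8].

Put $b_*=\frac12\log2$ and write $\tanh(b_*+t)=\sum_ds_dt^d$. The radius of convergence exceeds 1, so $|s_d|\le C$. With $y=e^{2t}$ we have $\tanh t=1-2/(1+y)$. Induction gives, for $d\ge1$,
$$
\tanh^{(d)}(t)=\frac{2^{d+1}y\,p_d(y)}{(1+y)^{d+1}},
$$
where the polynomial $p_d$ has integer coefficients and $p_d(0)=1$. Thus $p_d(2)$ is odd. Since also $s_0=1/3$, we obtain $|s_d|\ge3^{-d-1}/d!$ for all $d\ge0$.

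We may assume that $q$ is large. Because $\Delta^J=4^J\partial_z^J\partial_{\bar z}^J$, we can write
$$
P=\operatorname{Re}\sum P_{kj}\,z^{k+j}\bar z^j,\qquad k\ge0,\quad0\le j<J,\quad k+2j\le q .
$$
Apply Bernstein's growth inequality in each variable on a square in $\Omega$, and then Cauchy's estimates. This gives $|P_{kj}|\le C^q\|P\|_{C(\overline\Omega)}$. It therefore suffices to approximate each monomial to within $(C/q)^q$ using complex output weights, and then to take real parts.

Treat $z$ and $\bar z$ as independent variables in a fixed polydisc of radius $\varrho>1+\max_{\overline\Omega}|z|$. With $\alpha_l=2\pi l/(2q+1)$, define
$$
T_k(h)=\frac1{2q+1}\sum_{l=0}^{2q}e^{\mathrm ik\alpha_l}\tanh\big(b_*+h(ze^{-\mathrm i\alpha_l}+\bar ze^{\mathrm i\alpha_l})\big).
$$
A monomial $z^{k_1}\bar z^{k_2}$ survives the summation only if $k_1-k_2$ is congruent to $k$ modulo $2q+1$. The terms of degree at most $q$ are therefore
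$$
s_{k+2l}\binom{k+2l}{l}h^{k+2l}z^{k+l}\bar z^l,\qquad l\ge0,\quad k+2l\le q .
$$
For every $d$, the homogeneous part of degree $d$ is bounded by $C(2\varrho h)^d$.

Now take $h=q^{-3q}$ and $d=k+2j$. The $j$th forward difference in $\nu$ annihilates $\nu^l$ for $l<j$ and maps $\nu^j$ to $j!$. Hence
$$
\sum_{\nu=1}^{j+1}(-1)^{j+1-\nu}\binom j{\nu-1}\nu^{-k/2}T_k(h\sqrt\nu)=j!\binom djs_dh^d\,z^{k+j}\bar z^j+O\big(2^j(2\varrho h\sqrt q)^{d+1}\big).
$$
The left-hand side uses only the neurons of $\mathcal N_{q,J}$. After division by the coefficient of the monomial, the remainder is at most
$$
C^q\,q!\,q^{(q+1)/2}h\le(C/q)^q
$$
on the polydisc. Cauchy's estimates give the same bound in $C^2(\overline\Omega)$. The output weights are at most $C^qq!\,h^{-q}\|P\|_{C(\overline\Omega)}$. ∎
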